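\documentclass[12pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{frontmatter}
\title{Generative models for polynomial chaos: The sharp exponential rate of the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the recovery of a Legendre expansion of total degree $p$, with $P$ coefficients, from uniformly distributed samples. The coefficients are assumed to lie near the range of an $L$-Lipschitz generative model on a $k$-dimensional ball of radius $r$, up to an $\ell$-sparse deviation. For the Legendre matrix with random column signs, Wentz and Doostan obtained accuracy $\delta$ from $\mathcal O(3^p\log^4(P)(k\log(Lr/\delta)+\ell\log P))$ samples, provided $k$ and $\ell$ are at most polylogarithmic in $P$. The base $3$ is unavoidable for the restricted isometry property. We show that it is not needed for recovery, and we identify the correct base. With $s=k\log(e+Lr/\delta)+\ell$, a sample of size $\mathcal O(2.6^p s\log P)$ always suffices. For $s\ge5^p$, the base $2.6$ can be replaced by any number larger than a constant $\kappa\in(2.15,2.25]$, which is given by a univariate variational problem. For large $s$, no base below $\kappa$ is possible. We also remove the random signs and prove that the optimal base is then $e^2$.
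\end{abstract}

\begin{keyword}
polynomial chaos expansion \sep compressed sensing \sep generative models \sep restricted eigenvalue condition \sep sample complexity
\end{keyword}
\end{frontmatter}

\section{Introduction}

A basic task in uncertainty quantification is to approximate a quantity of interest $u(Y)$ that depends on many random parameters $Y=(Y_1,\dots,Y_d)$. When the parameters are independent and uniform on $[-1,1]$, it is natural to use a polynomial chaos (PC) expansion in the Legendre polynomials of total degree at most $p$. Each evaluation of $u$ may require the solution of a PDE. The number $N$ of evaluations is therefore usually far below the number $P$ of coefficients, and the coefficients can only be recovered under a structural assumption.

Following work on Gaussian measurements \cite{Bora,Dhar}, Wentz and Doostan \cite{WD} proposed to model the coefficient vector as the output of a generative model plus a sparse vector. Their main theorem concerns the Legendre matrix with random column signs. It guarantees stable recovery with
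\begin{equation}\label{eq:WD}
N=\mathcal O\Big(3^p\log^4(P)\big(k\log(Lr/\delta)+\ell\log P\big)\Big)
\end{equation}
samples, under a further hypothesis that confines the latent dimension $k$ and the sparsity $\ell$ to be polylogarithmic in $P$. The proof combines the restricted isometry property (RIP) with a theorem of Krahmer and Ward \cite{KW}. The factor $3^p$ is the largest squared supremum norm of a basis function when $d\ge p$.

Tools for reducing the logarithms in \eqref{eq:WD} are available. The RIP together with random signs embeds arbitrary sets \cite{ORS}. The RIP of order $s$ holds with $\mathcal O(3^ps\log^2(3^ps)\log P)$ samples \cite{BDJR}; see also \cite{Bourgain,HR}. For flat orthogonal transforms, one more logarithm was recently removed \cite{BIK}. None of this affects the factor $3^p$. The theory of Adcock, Cardenas and Dexter \cite{ACD} covers Lipschitz generative models and general measurements, but its bounds involve a supremum over the sample space, which is again at least $3^p$ when $\ell\ge1$ and $d\ge p$. Other analyses change the sampling measure \cite{HD}, assume that the support is a lower set \cite{CDTW}, or are quadratic in the sparsity with constants that depend on $d$ \cite{TW}.

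\subsection{Our contribution}

We keep the model, the matrix and the estimator of \cite{WD}, and we determine the exponential rate. Put $s=k\log(e+Lr/\delta)+\ell$. Theorem~\ref{thm:main} replaces \eqref{eq:WD} by
\[
N=\mathcal O(2.6^p\,s\log P)\quad\text{for all }s,\qquad\qquad N=\mathcal O(b^p\,s\log P)\quad\text{for }s\ge5^p .
\]
Here $b$ is any number larger than a constant $\kappa\in(2.15,2.25]$, and no relation between $k$, $\ell$ and $P$ is imposed. Theorem~\ref{thm:lower} shows that $\kappa$ cannot be lowered. The gain over $3^p$ is exponential in $p$, and it appears to be new even for sparse vectors.

The base $\kappa$ arises as follows. A supremum norm measures how large a basis function can be anywhere. For recovery, what matters is how large an average of squared basis functions can be \emph{on a set that carries the energy of another polynomial of degree $p$}. This quantity tensorizes, and it governs both the upper and the lower bound.

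Theorem~\ref{thm:nosigns} treats the matrix without random signs. There the optimal base is $e^2$, so the signs are essential to \eqref{eq:WD}. For fixed $p$, this theorem gives the sample size $\mathcal O(k\log(e+Lr/\delta)+\ell\log(eP/\ell))$, as for Gaussian matrices.

Several ingredients are borrowed. Applying Maurey's empirical method separately at each amplitude goes back to \cite{Bourgain,HR}, and clipping is part of the small-ball method \cite{Mendelson}. The closest precedent for a sharp rate is due to Weinberger \cite{Wein}, who found the factor $\exp(2p+\mathcal O(p^{1/3}))$ for a known subspace of polynomials on the Boolean cube. Theorem~\ref{thm:nosigns} is a counterpart of that result for Legendre polynomials and nonlinear models, and it uses hypercontractivity in the same way. As in \cite{Wein}, our lower bounds obtain many directions by multiplying with polynomials of low degree.

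Section~\ref{sec:methods} describes the setting and Section~\ref{sec:previous} collects the known results that we use. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} lists what remains open. The numerical bounds on $\kappa$ are verified in the appendix.

\section{Methods}\label{sec:methods}

\subsection{Polynomial chaos expansion}

Let $\rho$ denote the uniform probability measure on $[-1,1]^d$, in any dimension. Let $\psi_n$ be the orthonormal Legendre polynomial of degree $n$, so that $\psi_0=1$, $\psi_1(y)=\sqrt3y$ and $\psi_n^2\le2n+1$. For $d,p\ge1$, let $\Lambda$ be the set of multi-indices $\alpha\in\{0,1,\dots\}^d$ with $|\alpha|=\sum_j\alpha_j\le p$, and let $P=|\Lambda|$. We write
\[
\psi_\alpha(y)=\prod_{j=1}^d\psi_{\alpha_j}(y_j),\qquad f_x=\sum_{\alpha\in\Lambda}x_\alpha\psi_\alpha\quad(x\in\R^P),\qquad \cW=\operatorname{conv}\{\psi_\alpha^2:\alpha\in\Lambda\}.
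\]
Every $W\in\cW$ satisfies $0\le W\le K:=3^p$.

The samples $y^{(1)},\dots,y^{(N)}$ are independent with law $\rho$, and $\rho_N$ is their empirical measure. The Legendre measurement matrix is $\Psi=(\psi_\alpha(y^{(i)}))\in\R^{N\times P}$. Let $\xi$ be uniform on $\{-1,1\}^P$ and independent of the samples, and put $D_\xi=\operatorname{diag}(\xi)$. The matrix for which \eqref{eq:WD} is proved in \cite{WD} is
\[
\Phi=N^{-1/2}\Psi D_\xi,\qquad\text{so that}\qquad\|\Phi x\|_2^2=\int f_{D_\xi x}^2\,d\rho_N .
\]

\subsection{Generative model and optimization problem}

Let $\Omega$ be a nonempty subset of the ball of radius $r$ in $\R^k$, $k\ge1$. Let $G:\Omega\to\R^P$ be $L$-Lipschitz, let $0\le\ell\le P$, and set
\[
S=\{G(z)+\nu:\ z\in\Omega,\ \|\nu\|_0\le\ell\}.
\]
For a matrix $A$ we observe $u=Ac^*+\eta$, where $c^*\in\R^P$ and $\eta\in\R^N$ are arbitrary. The estimator is any $\hat c\in S$ with
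\begin{equation}\label{eq:est}
\|u-A\hat c\|_2\le\inf_{c\in S}\|u-Ac\|_2+\epsilon_{\rm opt}.
\end{equation}

\subsection{Notational notes}

We write $B_1$ and $B_2$ for the unit balls of $\ell_1^P$ and $\ell_2^P$. The Gaussian width of $U\subset\R^P$ is $\omega(U)=\E\sup_{v\in U}\langle v,X\rangle$, with $X$ standard normal. A function is \emph{normalized} if its $L^2(\rho)$ norm is one. The constants $C,C_1,\dots$ may depend on the base $b$ and on the tolerances $\gamma$ and $\epsilon$, but on nothing else. The value of $C$ may change from line to line.

\section{Previous Theoretical Results}\label{sec:previous}

\subsection{Compressed sensing using generative models}

We use the following form of the Set-Restricted Eigenvalue Condition (S-REC) of \cite{Bora}:
\begin{equation}\label{eq:SREC}
\|Ax\|_2\ge\gamma\|x\|_2\qquad\text{for all }x\in S-S\text{ with }\|x\|_2\ge\delta .
\end{equation}

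\begin{lemma}[after Lemma 4.3 of \cite{Bora}]\label{lem:bora}
If \eqref{eq:SREC} holds, then for all $c^*$, all $\eta$ and all $\hat c$ satisfying \eqref{eq:est},
\begin{equation}\label{eq:err}
\|\hat c-c^*\|_2\le\inf_{c\in S}\Big(\|c^*-c\|_2+\frac2\gamma\|A(c^*-c)\|_2\Big)+\frac{2\|\eta\|_2+\epsilon_{\rm opt}}{\gamma}+\delta .
\end{equation}
\end{lemma}

Indeed, for $c\in S$ we have $\|\hat c-c\|_2\le\delta+\|A(\hat c-c)\|_2/\gamma$ and $\|A(\hat c-c)\|_2\le2\|u-Ac\|_2+\epsilon_{\rm opt}$.

\subsection{Hypercontractivity and concentration}

For $t\ge2$, the operator that multiplies spherical harmonics of degree $n$ by $(t-1)^{-n/2}$ is a contraction from $L^2(\mathbb S^2)$ to $L^t(\mathbb S^2)$ \cite{Janson,Beckner}. The height of a uniform point of $\mathbb S^2$ is uniform on $[-1,1]$, and the zonal harmonics are the $\psi_n$. Tensorizing with Minkowski's integral inequality gives
\begin{equation}\label{eq:hyper}
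\|f_x\|_{L^t(\rho)}^2\le\sum_\alpha(t-1)^{|\alpha|}x_\alpha^2,\qquad t\ge2 .
\end{equation}
Let $b>e^2$. Since $(1+2\tau)^{(1+\tau)/\tau}\to e^2$ as $\tau\to0$, there is $\tau>0$ such that $\int|f_x|^{2+2\tau}d\rho\le b^{\tau p}$ for all unit vectors $x$. By Markov's inequality, for each $\epsilon>0$ there is $C$ with
\begin{equation}\label{eq:cap}
\int f_x^2\,\one\{f_x^2>Cb^p\}\,d\rho\le\epsilon\qquad(\|x\|_2=1,\ b>e^2).
\end{equation}

We need two theorems of Talagrand.

\begin{lemma}[\cite{Tal88,TalBook}]\label{lem:tal}
(a) If $\mathcal C\subset\R^P$ is convex and $\PP(\xi\in\mathcal C)\ge1/2$, then $\PP(\operatorname{dist}(\xi,\mathcal C)>t)\le2e^{-t^2/16}$ for all $t>0$.

(b) Every bounded set $U\subset\R^P$ has subsets $U_j$, $j\ge0$, with $|U_j|\le2^{2^j}$ and $\sum_j2^{j/2}\operatorname{dist}(v,U_j)\le C\omega(U)$ for all $v\in U$.
\end{lemma}

Finally, let $Z=N^{-1}\sum_i\varepsilon_i(\psi_\alpha(y^{(i)}))_{\alpha\in\Lambda}$, where the $\varepsilon_i$ are new independent random signs.

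\begin{lemma}\label{lem:clip}
Let $T$ be a deterministic set of unit vectors and let $a,t>0$. With probability at least $1-e^{-t}$,
\[
\sup_{x\in T}\int\min\{f_x^2,a^2\}\,d(\rho-\rho_N)\le8a\,\E\sup_{x\in T}\langle x,Z\rangle+a\sqrt{2t/N}+2a^2t/N .
\]
\end{lemma}

This is standard. The map $v\mapsto\min\{v^2,a^2\}$ is $2a$-Lipschitz, so symmetrization and contraction \cite{LT} bound the mean of the left side by $4a\,\E\sup_T\langle x,Z\rangle$. The integrands take values in $[0,a^2]$ and have variance at most $a^2$, so Bousquet's inequality \cite{Bousquet} gives the claim.

\section{Main Theoretical Results}\label{sec:main}

\subsection{Theoretical results with random signs}

For a univariate polynomial $q=\sum_nq_n\psi_n$, a finitely supported probability vector $w=(w_n)_{n\ge0}$ and $\sigma\ge0$, put
\[
\cD(q)=\sum_nnq_n^2,\qquad V_{w,\sigma}=\sum_nw_ne^{-\sigma n}\psi_n^2 .
\]

\begin{definition}
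A pair $(\lambda,\sigma)\in[0,\infty)^2$ is \emph{admissible} if
\[
\int q^2\log V_{w,\sigma}\,d\rho\le\lambda\,\cD(q)\qquad\text{for all normalized $q$ and all $w$.}
\]
We define $\kappa=\inf\{e^{\lambda+\sigma}:(\lambda,\sigma)\text{ is admissible}\}$.
\end{definition}

\begin{lemma}\label{lem:kappa}
We have $2.15<\kappa\le9/4$. Moreover, $\int\psi_n^4\,d\rho\le(9/4)^n$ for all $n$.
\end{lemma}

\begin{theorem}\label{thm:main}
For every $b\in(\kappa,3]$ and $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $\delta>0$, let $s\ge k\log(e+Lr/\delta)+\ell$, and suppose that
\begin{equation}\label{eq:N}
N\ge C\big(b^ps+\sqrt{3^psH}\,\big)\log P,\qquad\text{where } H=\min\{b^ps,\ 7.5^p\}.
\end{equation}
Then, with probability at least
\begin{equation}\label{eq:prob}
1-3e^{-s}-e^{-N/(CH)},
\end{equation}
the bound \eqref{eq:err} holds with $A=\Phi$ for all $c^*$, $\eta$ and $\hat c$ simultaneously. For each fixed $c^*$,
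\begin{equation}\label{eq:err2}
\|\hat c-c^*\|_2\le\Big(1+\frac4\gamma\Big)\inf_{c\in S}\|c^*-c\|_2+\frac{2\|\eta\|_2+\epsilon_{\rm opt}}\gamma+\delta
\end{equation}
holds outside a further event of probability at most $\pi_N:=\sup_x\PP(\|\Phi x\|_2>2\|x\|_2)$, and $\pi_N\le(9/4)^p/(3N)$.
\end{theorem}

With $\gamma=1-4\alpha$, the estimate \eqref{eq:err2} implies the error bound of \cite{WD}. Two cases of \eqref{eq:N} deserve mention.
\begin{itemize}
\item The choice $b=2.6^2/3>9/4$ shows that $N\ge C\,2.6^ps\log P$ suffices for every $s$.
\item If $s\ge5^p$, then $\sqrt{3^psH}\le4.5^{p/2}s\le\kappa^ps$. Hence $N\ge Cb^ps\log P$ suffices for every $b>\kappa$.
\end{itemize}

\begin{remark}
The RIP can fail at these sample sizes. Fix $t\in(0,1)$ and let $d$ be a large multiple of $p+s$. With high probability, there are $s$ multilinear basis functions of degree $p$ that involve only coordinates with $|y_j^{(1)}|\ge t$. The first row alone then yields an $s$-sparse unit vector with $\|\Phi x\|_2^2\ge(3t^2)^ps/N$.
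\end{remark}

The next theorem shows that the base $\kappa$ is optimal.

\begin{theorem}\label{thm:lower}
For every $b\in(1,\kappa)$ there are a constant $C$ and numbers $\epsilon_p\to0$ with the following property. For all integers $s\ge C^p$ and $d\ge2s$, there is a set $I\subset\Lambda$ with $|I|\le s$ such that
\[
\E\min\big\{\|\Phi x\|_2^2:\ \|x\|_2=1,\ \operatorname{supp}x\subset I\big\}\le\epsilon_p\qquad\text{for every }N\le b^ps .
\]
\end{theorem}

To apply this, take $G=0$, $k=1$ and $\ell=s$. Alternatively, take $\ell=0$ and let $G$ be the inclusion of the unit ball of $\R^I$. In both cases $S$ contains $0$ and $\pm x$, where $x$ is the minimizer. For $c^*=0$ and $\eta=0$, the vector $\hat c=x$ has error one, although it satisfies \eqref{eq:est} with $\epsilon_{\rm opt}=\|\Phi x\|_2$, which tends to zero in probability. Thus \eqref{eq:err2} fails for all fixed $\gamma$ and $\delta<1$. No other estimator is uniformly stable either, because the signals $\pm x$ with noise $\mp\Phi x$ produce the same data. For example, if $s=2^{p^2}$ and $d=2s$, then $\log P=\mathcal O(p^3)$, and the two theorems place the threshold at $N=(\kappa+o(1))^ps$.

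Theorem~\ref{thm:main} is deduced from a lower bound on $\Phi$ that holds for general sets.

\begin{lemma}\label{lem:width}
Let $b\in(\kappa,3]$, $\gamma\in(0,1)$ and $s\ge1$. Let $T$ be a set of unit vectors with $T\subset U+\sqrt sB_1$, where $U\subset3B_2$ and $\omega(U)\le\sqrt s$. If \eqref{eq:N} holds with a sufficiently large $C$, then $\inf_{x\in T}\|\Phi x\|_2\ge\gamma$ with probability at least \eqref{eq:prob}.
\end{lemma}

The constant $\kappa$ enters through the following pair of estimates.

\begin{lemma}\label{lem:moment}
(a) For every $b>\kappa$ there is $\tau>0$ such that, for all $d$ and $p$,
\[
\int f_x^2\,W^\tau d\rho\le b^{\tau p}\|x\|_2^2\qquad(x\in\R^P,\ W\in\cW).
\]
(b) Let $1<b<\kappa$. For each large $p$ there are a normalized polynomial $f$ of degree at most $p-1$ and a convex combination $W=\sum_{|\alpha|\le p-1}w_\alpha\psi_\alpha^2$, both in $n\le Cp$ variables, such that $\int f^2\,\one\{W<b^p\}\,d\rho\to0$ as $p\to\infty$.
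\end{lemma}

\subsection{Theoretical results without random signs}

Below, $\ell\log(eP/\ell)$ is read as zero when $\ell=0$.

\begin{theorem}\label{thm:nosigns}
Let $A=N^{-1/2}\Psi$.

(a) Let $b>e^2$, $\gamma\in(0,1)$, $\delta>0$ and $m\ge k\log(e+Lr/\delta)+\ell\log(eP/\ell)$. If $N\ge Cb^pm$, then \eqref{eq:SREC}, and hence \eqref{eq:err}, holds with probability at least $1-2e^{-m}$.

(b) Let $1<b<e^2$. There are a constant $C$ and numbers $\epsilon_p\to0$ such that, for all $k>p$ and $d\ge k+Cp$, some $k$-dimensional subspace $V\subset\R^P$ satisfies
\[
\E\min\big\{\|Ax\|_2^2:\ x\in V,\ \|x\|_2=1\big\}\le\epsilon_p\qquad\text{for every }N\le b^pk .
\]
\end{theorem}

Part (a) also holds for $\Phi$, as one sees by conditioning on $\xi$ and replacing $G$ by $D_\xi G$.

\section{Proofs}\label{sec:proofs}

\subsection{The upper bound with random signs}

We first turn admissibility into a univariate moment inequality, and then tensorize it.

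\begin{proof}[Proof of Lemma~\ref{lem:moment}(a)]
Increasing $\sigma$ preserves admissibility. We may therefore choose an admissible pair with $\sigma>0$, and $\zeta\in(0,1/4)$, such that $\beta:=(1-2\zeta)e^{-\sigma}$ satisfies $e^\lambda/\beta\le b$. We claim that there is $\tau>0$ with
\begin{equation}\label{eq:1d}
\int q^2\Big(\sum_nw_n\beta^n\psi_n^2\Big)^\tau d\rho\le\sum_ne^{\tau\lambda n}q_n^2\qquad\text{for all $q$ and $w$.}
\end{equation}
Let $q$ be normalized and put $v=1-w_0$. The sum on the left is at most
\[
V:=w_0+\zeta v+(1-2\zeta)\sum_{n\ge1}w_ne^{-\sigma n}\psi_n^2=(1-\zeta v)V_{w',\sigma},
\]
where $w'$ is again a probability vector. Hence $\int q^2\log V\,d\rho\le\lambda\cD(q)-\zeta v$. Let $B$ be the larger of $\log(1/\zeta)$ and $\sup_n(2n+1)e^{-\sigma n}$. Since $\zeta^v\le1-(1-\zeta)v\le V\le1+Bv$, we have $|\log V|\le Bv$. Take $\tau=\zeta/B^2$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain
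\[
\int q^2V^\tau d\rho\le1+\tau\lambda\cD(q)-\tau\zeta v+\tau^2B^2v^2\le1+\tau\lambda\cD(q)\le\sum_ne^{\tau\lambda n}q_n^2 .
\]
This proves \eqref{eq:1d}.

Now let $W=\sum_\alpha w_\alpha\psi_\alpha^2\in\cW$ and define
\[
W_i(y_1,\dots,y_i)=\sum_\alpha w_\alpha\prod_{j\le i}\beta^{\alpha_j}\psi_{\alpha_j}(y_j)^2 .
\]
Then $W_0=1$ and $W_d\ge\beta^pW$. For almost every $(y_1,\dots,y_{i-1})$, the ratio $W_i/W_{i-1}$ has the form $\sum_nw_n'\beta^n\psi_n(y_i)^2$ with a probability vector $w'$. Let $R_i$ be the operator that multiplies $\psi_\alpha$ by $e^{\tau\lambda\alpha_i/2}$. Applying \eqref{eq:1d} in $y_i$, with the other variables fixed, gives
\[
\int f^2W_i^\tau d\rho\le\int(R_if)^2W_{i-1}^\tau d\rho
\]
for every polynomial $f$. Iterating from $i=d$ down to $i=1$ yields $\beta^{\tau p}\int f_x^2W^\tau d\rho\le e^{\tau\lambda p}\|x\|_2^2$.
\end{proof}

The next lemma lets us use the random signs without the RIP. It splits every vector of $D_\xi U$ into a part of small $\ell_1$ norm and a part whose polynomial is rarely much larger than $\sqrt W$, for some $W\in\cW$.

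\begin{lemma}\label{lem:split}
Let $\mu$ be a fixed probability measure on $[-1,1]^d$. Let $s\ge1$, $U\subset3B_2$ and $\omega(U)\le\sqrt s$. With probability at least $1-e^{-s}$ over $\xi$, every $v\in U$ admits a decomposition $D_\xi v=g+h$ and a function $W\in\cW$, $W\ge1/2$, such that
\[
\|h\|_1\le C\sqrt s,\qquad\int\exp\Big(\frac{f_g^2}{CW}\Big)d\mu\le3 .
\]
\end{lemma}

\begin{proof}
Let $\cG$ be the set of $g\in\R^P$ such that $\int\exp(f_g^2/(8W))\,d\mu\le3$ for some $W\in\cW$ with $W\ge1/2$. This set contains $0$. It is closed because $\cW$ is compact, and it is convex because $(t,w)\mapsto\exp(t^2/w)$ is jointly convex for $w>0$.

For a unit vector $v$, put $W_v=(1+\sum_\alpha v_\alpha^2\psi_\alpha^2)/2\in\cW$. At each point $y$, the Rademacher sum $f_{D_\xi v}(y)$ has variance at most $2W_v(y)$. Hence $\E_\xi\exp(f_{D_\xi v}(y)^2/(8W_v(y)))\le\sqrt2$, and Markov's inequality gives $\PP(D_\xi v\in\cG)\ge1/2$. We apply Lemma~\ref{lem:tal}(a) to the closed convex set $\{\xi'\in\R^P:D_{\xi'}v\in\cG\}$ and use $\|D_{\xi-\xi'}v\|_1\le\|\xi-\xi'\|_2$. By homogeneity,
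\begin{equation}\label{eq:one}
\PP\big(D_\xi v\notin\|v\|_2(\cG+tB_1)\big)\le2e^{-t^2/16}\qquad(v\in\R^P).
\end{equation}

Take $U_j$ from Lemma~\ref{lem:tal}(b). Let $\pi_jv$ be a point of $U_j$ nearest to $v$, and let $j_0$ be the least integer with $2^{j_0}\ge s$. Then $v=\sum_{j\ge j_0}\Delta_j$, where $\Delta_{j_0}=\pi_{j_0}v$ and $\Delta_j=\pi_jv-\pi_{j-1}v$ for $j>j_0$. We have
\[
\sum_j2^{j/2}\|\Delta_j\|_2\le C\sqrt s,\qquad\text{and therefore}\qquad\sum_j\|\Delta_j\|_2\le C .
\]
As $v$ varies, $\Delta_j$ takes at most $4^{2^j}$ values. Apply \eqref{eq:one} to each of them with $t=8\cdot2^{j/2}$. The total failure probability is at most $\sum_{j\ge j_0}2e^{-2\cdot2^j}\le e^{-s}$. Outside this event, summing over $j$ gives $D_\xi U\subset C\cG+C\sqrt sB_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
Put $\epsilon=(1-\gamma^2)/17$ and fix $b_0\in(\kappa,b)$. Let $\tau$ be given by Lemma~\ref{lem:moment}(a) for $b_0$, and put $\theta_0=\epsilon^{-1/\tau}b_0^p$. Then
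\begin{equation}\label{eq:Wtail}
\int f_x^2\,\one\{W>\theta_0\}\,d\rho\le\epsilon\qquad(\|x\|_2=1,\ W\in\cW).
\end{equation}

\emph{Step 1: decomposition.} Condition on the samples and apply Lemma~\ref{lem:split} with $\mu=(\rho+\rho_N)/2$. Add the component from $\sqrt sB_1$ to $h$. If $h\ne0$, average the function given by the lemma with $\sum_\alpha|h_\alpha|\psi_\alpha^2/\|h\|_1\in\cW$. We conclude that, with probability at least $1-e^{-s}$, every $x\in D_\xi T$ has a decomposition $x=g+h$ and a positive $W\in\cW$ with
\begin{equation}\label{eq:dec}
\|h\|_1\le R:=C_1\sqrt s,\qquad\sum_\alpha|h_\alpha|\psi_\alpha^2\le2RW,\qquad\int\exp\Big(\frac{f_g^2}{C_1W}\Big)d\mu\le3 ,
\end{equation}
where $C_1\ge1$. Below, $f=f_x$ for such an $x$.

\emph{Step 2: where the energy lies.} Put $H_0=C_2\min\{p\,b_0^ps,\ 7.4^p\}$. We claim that, for $C_2$ large enough,
\begin{equation}\label{eq:energy}
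\int f^2\,\one\{f^2\le H_0,\ W\le\theta_0\}\,d\rho\ge1-2\epsilon .
\end{equation}
By \eqref{eq:Wtail}, it suffices to show that $E=\{f^2>H_0,\ W\le\theta_0\}$ satisfies $\int_Ef^2d\rho\le\epsilon$. If $H_0=C_2\,7.4^p$, this follows from \eqref{eq:cap}. Otherwise we may assume $H_0\ge8R^2\theta_0$. The Cauchy--Schwarz inequality and \eqref{eq:dec} give $f_h^2\le2R^2W$. On $E$ we thus have $f_h^2\le f^2/4$, and hence $f^2\le4f_g^2$. The function $X=f^2/(8C_1\theta_0)$ then satisfies $\int_Ee^{2X}d\rho\le6$. Since $X\le e^{2X}e^{-X}$,
\[
\int_Ef^2d\rho\le48C_1\theta_0\exp\Big(-\frac{H_0}{8C_1\theta_0}\Big).
\]
This is at most $\epsilon$ for large $C_2$, because $\log\theta_0\le Cp$.

We now fix the remaining parameters:
\[
\theta=\max\big\{\theta_0,\sqrt{KH_0/s}\big\},\qquad Q=s\theta,\qquad\zeta=\epsilon/H_0,\qquad\beta=\log(3/\zeta),
\]
\[
a_0^2=\min\{H_0,\ 16C_1\theta\beta/\epsilon^2\},\qquad a_j=(1+\epsilon)^ja_0 .
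\]
Let $J\ge0$ be the largest integer with $a_J^2\le H_0$. The definitions give
\begin{equation}\label{eq:par}
\beta,\ J\le Cp,\qquad\sqrt{KsH_0}\le Q,\qquad KH_0/\theta\le Q,\qquad H_0,\ a_0^2s\le CpQ .
\end{equation}
Since $b_0<b$ and $7.4<7.5$, we also have $p^3\theta_0\le Cb^p$ and $p^6H_0\le CH$. Therefore \eqref{eq:N} implies
\begin{equation}\label{eq:NQ}
N\ge C_3\,p^3Q\log P,
\end{equation}
where $C_3$ can be made as large as we wish.

\emph{Step 3: small values of $f$.} The coordinates of $Z$ are averages of independent centered variables with variance one that are bounded by $\sqrt K$. By Bernstein's inequality,
\[
z:=\E\|Z\|_\infty\le C\Big(\sqrt{\frac{\log P}N}+\frac{\sqrt K\log P}N\Big).
\]
The function $\mathcal R(\xi)=\E_Z\sup_{x\in T}\langle D_\xi x,Z\rangle$ is nonnegative, convex and $z$-Lipschitz on $\R^P$. The contraction principle and the comparison of Rademacher with Gaussian averages \cite{LT} give
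\[
\E\mathcal R(\xi)\le z\,\E\sup_{x\in T}\langle x,\xi\rangle\le z\big(\sqrt{\pi/2}\,\omega(U)+\sqrt s\big)\le3z\sqrt s .
\]
Lemma~\ref{lem:tal}(a), applied to $\{\mathcal R\le6z\sqrt s\}$ with $t=6\sqrt s$, shows that $\mathcal R(\xi)\le12z\sqrt s$ with probability at least $1-e^{-s}$. Condition on such a $\xi$, and apply Lemma~\ref{lem:clip} to $D_\xi T$ with $a=a_0$ and $t=s$. By \eqref{eq:par} and $a_0^2\le H_0$, the resulting bound is at most $C\sqrt{pQ\log P/N}+CpQ\log P/N$. This is at most $\epsilon$ by \eqref{eq:NQ}. Thus, with probability at least $1-2e^{-s}$, all our functions $f$ satisfy
\begin{equation}\label{eq:low}
\int\min\{f^2,a_0^2\}\,d\rho_N\ge\int\min\{f^2,a_0^2\}\,d\rho-\epsilon .
\end{equation}

\emph{Step 4: describing the large values of $f$.} If $J=0$, Steps 4 and 5 are not needed. Otherwise $a_0^2=16C_1\theta\beta/\epsilon^2$, and \eqref{eq:dec} gives
\begin{equation}\label{eq:gsmall}
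\mu\big(|f_g|>\epsilon a_0/2,\ W\le4\theta\big)\le3e^{-\beta}=\zeta .
\end{equation}
Fix $1\le j\le J$. We approximate both $h$ and $W$ by Maurey's method, using auxiliary randomness.

Let $X$ be the random vector that equals $R\operatorname{sign}(h_\alpha)e_\alpha$ with probability $|h_\alpha|/R$, and equals $0$ with the remaining probability. Then $\E X=h$, $|f_X|\le R\sqrt K$ and $\E f_X^2\le2R^2W$. Let $\tilde h$ be the average of
\[
m_j=\Big\lceil C\beta\big(s\theta/a_j^2+\sqrt{sK}/a_j\big)\Big\rceil
\]
independent copies of $X$. At each point where $W\le4\theta$, Bernstein's inequality shows that $|f_{\tilde h}-f_h|>\epsilon a_j/2$ has probability at most $\zeta$.

Next write $W=\sum_\alpha w_\alpha\psi_\alpha^2$. Let $\tilde W$ be the average of $m'=\lceil3\beta K/\theta\rceil$ functions $\psi_\alpha^2$ whose indices are drawn independently from $w$. By Chernoff's bounds, at a point where $W\le\theta$ the event $\tilde W>2\theta$ has probability at most $e^{-m'\theta/(3K)}\le\zeta$. At a point where $W>4\theta$, the same bound holds for the event $\tilde W\le2\theta$.

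We integrate these estimates against $\mu$ and add \eqref{eq:gsmall}. It follows that there are realizations of $\tilde h$ and $\tilde W$, and a set $E_j$ with $\mu(E_j)\le3\zeta$, such that outside $E_j$
\[
W\le\theta\ \Longrightarrow\ \tilde W\le2\theta\ \Longrightarrow\ W\le4\theta\ \Longrightarrow\ |f-f_{\tilde h}|\le\epsilon a_j .
\]
The set $B=\{|f_{\tilde h}|\ge a_{j+1},\ \tilde W\le2\theta\}$ therefore satisfies
\begin{equation}\label{eq:sandwich}
\{|f|\ge a_{j+2},\ W\le\theta\}\subset B\cup E_j,\qquad B\subset\{|f|\ge a_j\}\cup E_j .
\end{equation}
Although $B$ depends on the samples, it belongs to a deterministic family $\mathcal B_j$ of at most $(2P+1)^{m_j+m'}$ sets. By \eqref{eq:par} and $a_j^2\le H_0$,
\begin{equation}\label{eq:count}
a_j^2\log|\mathcal B_j|\le CpQ\log P .
\end{equation}

\emph{Step 5: counting sample points.} For a fixed set $B$ we have $\E e^{-\epsilon N\rho_N(B)}\le e^{-\epsilon(1-\epsilon)N\rho(B)}$. Hence
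\[
\PP\big(\rho_N(B)<(1-\epsilon)\rho(B)-t\big)\le e^{-\epsilon Nt}.
\]
We use this with $t=\epsilon/(Ja_j^2)$ for all $B\in\mathcal B_j$ and all $1\le j\le J$. By \eqref{eq:par}, \eqref{eq:NQ} and \eqref{eq:count}, the total failure probability is at most
\[
\sum_{j=1}^J\exp\Big(-\frac{\epsilon^2N}{2Ja_j^2}\Big)\le\exp\Big(-\frac{\epsilon^2N}{4JH_0}\Big)\le e^{-N/(CH)} .
\]
Outside this event, \eqref{eq:sandwich} and $\rho(E_j)+\rho_N(E_j)\le6\zeta$ give, for all $f$ and $j$,
\begin{equation}\label{eq:high}
\rho_N(|f|\ge a_j)\ge(1-\epsilon)\,\rho\big(|f|\ge a_{j+2},\ W\le\theta\big)-6\zeta-\frac{\epsilon}{Ja_j^2}.
\end{equation}

\emph{Step 6: summation.} Put $d_j=a_j^2-a_{j-1}^2$. Everywhere we have
\[
f^2\ge\min\{f^2,a_0^2\}+\sum_{j=1}^Jd_j\one\{|f|\ge a_j\},
\]
and on the set $\{f^2\le H_0\}$ we have
\[
\min\{f^2,a_0^2\}+\sum_{j=1}^Jd_j\one\{|f|\ge a_{j+2}\}\ge(1+\epsilon)^{-6}f^2 .
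\]
Integrate the first inequality against $\rho_N$ and insert \eqref{eq:low} and \eqref{eq:high}. Since $\sum_jd_j\le H_0$ and $d_j\le a_j^2$, the additive errors sum to at most $8\epsilon$. The second inequality, \eqref{eq:energy} and $\theta\ge\theta_0$ then give
\[
\int f^2d\rho_N\ge(1-\epsilon)(1+\epsilon)^{-6}(1-2\epsilon)-8\epsilon\ge1-17\epsilon=\gamma^2 .
\]
Adding the failure probabilities from Steps 1, 3 and 5 gives \eqref{eq:prob}.
\end{proof}

It remains to check that the normalized differences of points of $S$ have the structure required in Lemma~\ref{lem:width}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M\subset\Omega$ be a $\delta/(2L)$-net with $|M|\le(1+4Lr/\delta)^k$, and let $\pi z$ be a point of $M$ nearest to $z$. The set $E=\{G(z)-G(\pi z):z\in\Omega\}$ lies in $(\delta/2)B_2$. For $0<t\le1$, it is covered by $|M|(1+2Lr/(t\delta))^k$ balls of radius $t\delta$. Dudley's entropy bound \cite{LT} gives $\omega(E)\le C\delta\sqrt s$.

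Let $x\in S-S$ with $\|x\|_2\ge\delta$. Then $x=v+e'+\nu$, where $v\in G(M)-G(M)$, $e'\in E-E$ and $\|\nu\|_0\le2\ell$. Let $v'$ be obtained from $v$ by setting its $\min\{2\ell,P\}$ largest entries in absolute value to zero. Then $\|v'\|_2\le\|v+\nu\|_2\le2\|x\|_2$. Let $U'$ be the union of $\{0\}$ and the segments from $0$ to $2v'/\|v'\|_2$, over the at most $|M|^2$ nonzero values of $v'$. Then
\[
\frac{v'+e'}{\|x\|_2}\in U:=U'+\{te''/\delta:\ 0\le t\le1,\ e''\in E-E\}.
\]
We have $U\subset3B_2$ and $\omega(U)\le2\sqrt{2\log(|M|^2+1)}+2\omega(E)/\delta\le C\sqrt s$. The remainder $(x-v'-e')/\|x\|_2$ is $4\ell$-sparse and has Euclidean norm at most $4$, so it lies in $8\sqrt\ell B_1$. Lemma~\ref{lem:width}, with $Cs$ in place of $s$, now gives \eqref{eq:SREC} for $\Phi$. Lemma~\ref{lem:bora} gives \eqref{eq:err}.

For \eqref{eq:err2}, use \eqref{eq:err} at a point $c$ of the closure of $S$ that is nearest to $c^*$. To bound $\pi_N$, let $x$ be a unit vector. Given $\xi$, the variable $\|\Phi x\|_2^2$ has mean one and variance at most $N^{-1}\int f_{D_\xi x}^4d\rho$. By Khintchine's inequality and Lemma~\ref{lem:kappa},
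\[
\E_\xi\int f_{D_\xi x}^4\,d\rho\le3\int\Big(\sum_\alpha x_\alpha^2\psi_\alpha^2\Big)^2d\rho\le3\,(9/4)^p .
\]
Chebyshev's inequality yields $\PP(\|\Phi x\|_2^2>4)\le(9/4)^p/(3N)$.
\end{proof}

\subsection{The lower bound with random signs}

We begin by dualizing the definition of $\kappa$.

\begin{proof}[Proof of Lemma~\ref{lem:moment}(b)]
Fix $a$ with $\log b<a<\log\kappa$. For normalized $q$ and a probability vector $w$, put
\[
F_{q,w}(\sigma)=\int q^2\log V_{w,\sigma}\,d\rho-(a-\sigma)\cD(q),\qquad0\le\sigma\le a .
\]
This function is convex and continuously differentiable, with
\[
F_{q,w}'(\sigma)=\cD(q)-\cD_\sigma(q,w),\qquad\cD_\sigma(q,w):=\int q^2\,\frac{\sum_nnw_ne^{-\sigma n}\psi_n^2}{V_{w,\sigma}}\,d\rho .
\]
No pair $(a-\sigma,\sigma)$ is admissible, so at each $\sigma\in[0,a]$ some $F_{q,w}$ is positive. By compactness, finitely many of these functions have a positive maximum on all of $[0,a]$. By the minimax theorem, some convex combination of them is positive on $[0,a]$, and its coefficients may be taken rational. Hence there is a finite list $(q^{(j)},w^{(j)})$, $j\le n_0$, with repetitions allowed, such that $F=\sum_jF_{q^{(j)},w^{(j)}}$ is positive on $[0,a]$.

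Let $\sigma$ minimize $F$ on $[0,a]$, and put
\[
D=\sum_j\cD(q^{(j)}),\qquad D'=\sum_j\cD_\sigma(q^{(j)},w^{(j)}),\qquad\Gamma=\sum_j\int(q^{(j)})^2\log V_{w^{(j)},\sigma}\,d\rho .
\]
Let $\bar D=\max\{D,D'\}$. Since $F'(\sigma)=D-D'$, minimality gives $D=\bar D$ if $\sigma<a$, and $D'=\bar D$ if $\sigma>0$. So $F(\sigma)>0$ implies
\begin{equation}\label{eq:dual}
\Gamma+\sigma D'>(a-\sigma)D+\sigma D'=a\bar D .
\end{equation}
Also $\bar D>0$. Otherwise every $w^{(j)}$ is concentrated at $0$, so that $\Gamma=0$, contrary to \eqref{eq:dual}.

Fix $c$ with $(\log b)/a<c<1$. Repeat the list $t=\lfloor cp/\bar D\rfloor$ times, which gives $n=tn_0\le Cp$ pairs, and set
\[
f_0(y)=\prod_{j\le n}q^{(j)}(y_j),\qquad w_\alpha=\prod_{j\le n}w^{(j)}_{\alpha_j},\qquad V=\sum_\alpha w_\alpha e^{-\sigma|\alpha|}\psi_\alpha^2=\prod_{j\le n}V_{w^{(j)},\sigma}(y_j).
\]
Draw $y$ from $f_0^2\,d\rho$. Given $y$, draw $\alpha$ with probability $w_\alpha e^{-\sigma|\alpha|}\psi_\alpha(y)^2/V(y)$. The pairs $(y_j,\alpha_j)$ are independent. By the law of large numbers, $t^{-1}\log V(y)\to\Gamma$ and $t^{-1}|\alpha|\to D'$ in probability.

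Fix $\epsilon>0$. With probability tending to one over $y$, we have $\log V(y)\ge t(\Gamma-\epsilon)$, and the event $t(D'-\epsilon)\le|\alpha|\le p-1$ has conditional probability at least $1/2$. For such $y$,
\[
\sum_{|\alpha|\le p-1}w_\alpha\psi_\alpha(y)^2\ge\tfrac12e^{\sigma t(D'-\epsilon)}V(y)\ge\tfrac12e^{t(a\bar D-(1+\sigma)\epsilon)}\ge b^p ,
\]
provided $\epsilon$ is small and $p$ is large. Let $W$ be the sum on the left divided by its total weight. This division can only increase it.

Finally, the squared coefficients of $f_0$ form a product distribution under which $t^{-1}|\alpha|\to D$ in probability, and $tD\le cp$. Let $f$ be the normalized orthogonal projection of $f_0$ onto the polynomials of degree at most $p-1$. Then $\|f-f_0\|_{L^2(\rho)}\to0$, and the claim follows.
\end{proof}

The next lemma shows that $f$ can be cancelled at the sample points by functions that are large where $f$ has its energy.

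\begin{lemma}\label{lem:cancel}
Let $f,\phi_1,\dots,\phi_m$ be normalized polynomials in $y_1,\dots,y_n$, and let $d\ge n+m$. Put $\Sigma=\sum_l\phi_l^2$ and assume $\phi_l^2\le\Sigma/p$ for every $l$. Let $\chi_l=\phi_l\,\psi_1(y_{n+l})$. Then, for every $\Theta>0$,
\[
\E\min_F\int F^2d\rho_N\le\int f^2\,\one\{\Sigma<\Theta\}\,d\rho+\frac1p+\frac N\Theta,
\]
where the minimum is over normalized $F\in\operatorname{span}\{f,\chi_1,\dots,\chi_m\}$.
\end{lemma}

\begin{proof}
Let $v=f/\Sigma$ on $\{\Sigma\ge\Theta\}$ and $v=0$ elsewhere. Define
\[
F=f-\sum_{l=1}^m\Big(\sum_{i=1}^Nv(y^{(i)})\chi_l(y^{(i)})\Big)\chi_l .
\]
The functions $f,\chi_1,\dots,\chi_m$ are orthonormal, so $\|F\|_{L^2(\rho)}\ge1$. It therefore suffices to bound $\E\int F^2d\rho_N=\E F(y^{(1)})^2$. At $y=y^{(1)}$,
\[
F=f\,\one\{\Sigma<\Theta\}+v\sum_l\phi_l^2\big(1-\psi_1(y_{n+l})^2\big)-\sum_{i\ge2}v(y^{(i)})\sum_l\chi_l(y^{(i)})\chi_l(y).
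\]
The second term is centered given $y_1,\dots,y_n$. Given $y$, the $N-1$ summands of the third term are independent and centered. Hence the second moments of all these terms add. The second term contributes $\frac45\int v^2\sum_l\phi_l^4\,d\rho\le1/p$. By orthonormality of the $\chi_l$, each summand of the third term contributes $\int v^2\Sigma\,d\rho\le1/\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that $p$ is large, since the expectation is at most one for any nonempty $I$. Choose $b_1\in(b,\kappa)$, and take $f$, $W=\sum w_\alpha\psi_\alpha^2$ and $n$ from Lemma~\ref{lem:moment}(b) for $b_1$. Form a list $\phi_1,\dots,\phi_m$ in which $\psi_\alpha$ occurs $p\lceil w_\alpha s/(2p)\rceil$ times. Then $\Sigma\ge sW/2$ and $\phi_l^2\le\Sigma/p$.

The functions $\chi_l$ of Lemma~\ref{lem:cancel} are basis functions of degree at most $p$. Let $I$ consist of their indices together with the indices occurring in $f$. There are at most $2^{n+p}$ multi-indices of degree less than $p$ in $n$ variables. Hence, for $s\ge C^p$,
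\[
|I|\le s/2+(p+1)2^{n+p}\le s\qquad\text{and}\qquad n+m\le2s\le d .
\]
The subspace $\R^I$ is invariant under $D_\xi$. Lemma~\ref{lem:cancel} with $\Theta=sb_1^p/2$ thus bounds the expectation in the theorem by
\[
\epsilon_p:=\int f^2\,\one\{W<b_1^p\}\,d\rho+\frac1p+2\Big(\frac b{b_1}\Big)^p,
\]
which tends to zero.
\end{proof}

\subsection{Results without random signs}

\begin{proof}[Proof of Theorem~\ref{thm:nosigns}(a)]
Choose $\epsilon\in(0,1/3)$ with $(1-3\epsilon)(1-\epsilon)^2\ge\gamma^2$, and fix $b_0\in(e^2,b)$. By \eqref{eq:cap} there is $H_1=Cb_0^p\ge1$ such that $\varphi(t)=\min\{t^2,H_1\}$ satisfies $\int\varphi(f_x)\,d\rho\ge1-\epsilon$ for all unit vectors $x$. Note that
\begin{equation}\label{eq:holder}
|\varphi(t)-\varphi(t')|\le2H_1\min\{1,|t-t'|\}\le2H_1|t-t'|^{1/p}.
\end{equation}
Put $\vartheta=c\,\epsilon/(p^2H_1)$, where $c\le1/2$ is a small absolute constant, and put $\delta'=\vartheta^p\delta$. For $i\ge0$, let $M_i\subset\Omega$ be a $2^{-i}\delta'/L$-net with $\log|M_i|\le C(p^2+i)m$, and let $\pi_i$ be a nearest point map onto $M_i$. The hypothesis allows us to assume that $N$ exceeds any fixed multiple of $p^2H_1m$.

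Consider the subspaces spanned by one vector of $G(M_0)-G(M_0)$ and two sets of $\ell$ coordinate vectors. There are at most $e^{Cp^2m}$ of them, each of dimension at most $3m$. On the unit sphere of each one, $\E\sup\langle x,Z\rangle\le\sqrt{3m/N}$ by orthonormality. By Lemma~\ref{lem:clip} and a union bound, with probability at least $1-e^{-m}$,
\begin{equation}\label{eq:sub}
\int\varphi(f_x)\,d\rho_N\ge1-2\epsilon\qquad\text{for all unit vectors $x$ in these subspaces.}
\end{equation}

For a unit vector $v$, \eqref{eq:hyper} gives $\int|f_v|^{j/p}d\rho\le\|f_v\|_{L^{j+1}(\rho)}^{j/p}\le j^{j/2}$ for all integers $j\ge1$. So $\int\exp(|f_v|^{1/p})\,d\rho$ is bounded by an absolute constant, and
\[
\PP\Big(\int|f_v|^{1/p}d\rho_N>C+t\Big)\le e^{-Nt}.
\]
For $i\ge1$, the increments $G(\pi_iz)-G(\pi_{i-1}z)$ have norm at most $3\cdot2^{-i}\delta'$ and take at most $e^{iN}$ values. Apply the last estimate to their normalizations with $t=3i$, and use the subadditivity of $|\cdot|^{1/p}$. With probability at least $1-e^{-N}$, every residual $e(z)=G(z)-G(\pi_0z)$ satisfies
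\begin{equation}\label{eq:res}
\int|f_{e(z)}|^{1/p}d\rho_N\le\sum_{i\ge1}(3\cdot2^{-i}\delta')^{1/p}(C+3i)\le Cp^2\vartheta\,\delta^{1/p},
\end{equation}
where $C$ is absolute.

Let $x\in S-S$ with $\|x\|_2\ge\delta$. Then $x=x'+e(z)-e(z')$, where $x'$ lies in one of the subspaces above and $\|x'\|_2\ge(1-\epsilon)\|x\|_2\ge\delta/2$. By \eqref{eq:holder}, \eqref{eq:sub} and \eqref{eq:res},
\[
\frac{\|Ax\|_2^2}{\|x'\|_2^2}\ge\int\varphi\big(f_x/\|x'\|_2\big)\,d\rho_N\ge1-2\epsilon-CH_1p^2\vartheta\ge1-3\epsilon .
\]
This proves \eqref{eq:SREC}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nosigns}(b)]
Again we may assume that $p$ is large. Choose $b_1\in(b,e^2)$ and $c<1$ with $2c>\log b_1$. The polynomial $q=\sqrt{1-t^2}+t\psi_1$ satisfies $\cD(q)=t^2$ and $\int q^2\log q^2\,d\rho=2t^2+\mathcal O(t^3)$. Fix $t>0$ so small that $ct^{-2}\int q^2\log q^2\,d\rho>\log b_1$. Put $n=\lfloor cp/t^2\rfloor$ and $f_0=\prod_{j\le n}q(y_j)$.

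By the law of large numbers, $\int f_0^2\,\one\{f_0^2<4b_1^p\}\,d\rho\to0$. As before, the normalized projection $f$ of $f_0$ onto degree at most $p-1$ satisfies $\|f-f_0\|_{L^2(\rho)}\to0$. Where $f^2<b_1^p$ and $f_0^2\ge4b_1^p$, we have $|f|\le|f-f_0|$. Hence $\int f^2\,\one\{f^2<b_1^p\}\,d\rho\to0$. The claim now follows from Lemma~\ref{lem:cancel} with $m=k-1\ge p$, $\phi_1=\dots=\phi_m=f$ and $\Theta=(k-1)b_1^p$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For the Legendre matrix with random signs, the worst-case cost of stable recovery per unit of model complexity has exponential rate $\kappa$ once the model is large. Without the signs the rate is $e^2$. The coherence bound $3^p$ gives the correct rate in neither case.

Several questions remain. For $s<5^p$, Theorem~\ref{thm:main} gives every base above $\sqrt{3\kappa}$, and we do not claim that this is optimal. The best base valid for all $s$ at once thus lies between $\kappa$ and $\sqrt{3\kappa}$. We have no closed form for $\kappa$. Unlike \cite{WD}, we have not tracked how the constants depend on $\gamma$. Finally, as in \cite{WD}, the guarantees concern approximate minimizers in the sense of \eqref{eq:est}, and they do not show that a given algorithm finds one.

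\appendix

\section{Additional proofs}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
\emph{Lower bound.} Let
\[
\tilde q=35y^4+21y^2+2=16\psi_0+\tfrac{34}{\sqrt5}\psi_2+\tfrac83\psi_4 .
\]
Then $\int\tilde q^2d\rho=256+\frac{1156}5+\frac{64}9>494.3$ and $\cD(\tilde q)=\frac{2312}5+\frac{256}9<491$. Since $\int y^{2j}\log(y^2)\,d\rho=-2/(2j+1)^2$,
\[
\int\tilde q^2\log(y^2)\,d\rho=-2\Big(\frac{1225}{81}+\frac{1470}{49}+\frac{581}{25}+\frac{84}9+4\Big)>-163.4 .
\]
Test an admissible pair with the normalization $q$ of $\tilde q$, which has $\cD(q)<1$, and with $w$ concentrated at $n=1$. This gives $\lambda+\sigma\ge\log3-0.331$. Hence $\kappa\ge3e^{-0.331}>2.15$.

\emph{Upper bound.} We first show that, for all $n$ and all polynomials $q$,
\begin{equation}\label{eq:form}
\int q^2\psi_n^2\,d\rho\le(9/5)^n\sum_j(5/4)^jq_j^2 .
\end{equation}
The case $n=0$ is trivial. For $n=1$, put $c_j=3j^2/(4j^2-1)$. The three-term recurrence gives
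\[
\int q^2\psi_1^2\,d\rho=\sum_jA_jq_j^2+2\sum_jB_jq_jq_{j+2},\qquad A_j=c_j+c_{j+1},\quad B_j^2=c_{j+1}c_{j+2}.
\]
Here $A_0=1$, $A_1=1.8$, $A_2=11/7$ and $A_j<1.54$ for $j\ge3$. Also $B_0^2=0.8$, $B_1^2<0.62$ and $B_j^2<0.6$ for $j\ge2$. We use $2B_jq_jq_{j+2}\le t_jq_j^2+B_j^2q_{j+2}^2/t_j$ with $t_0=0.8$, $t_1=0.45$ and $t_j=0.24$ for $j\ge2$. The resulting coefficients of $q_j^2$ compare with the required ones as follows.
\[
\begin{array}{l|ccccc}
j&0&1&2&3&\ge4\\\hline
\text{coefficient, at most}&1.8&2.25&2.812&3.16&4.28\\
(9/5)(5/4)^j\text{, at least}&1.8&2.25&2.8125&3.51&4.39
\end{array}
\]

For $n\ge2$, H\"older's inequality and \eqref{eq:hyper} bound the left side of \eqref{eq:form} by
\[
\|\psi_n^2\|_{L^9(\rho)}\|q\|_{L^{9/4}(\rho)}^2\le\|\psi_n^2\|_{L^9(\rho)}\sum_j(5/4)^jq_j^2 .
\]
For $n\ge3$ we have $\|\psi_n^2\|_{L^9(\rho)}\le(2n+1)^{8/9}\le(9/5)^n$. For $n=2$, the inequality $|3y^2-1|/2\le\max\{|y|^3,1/2\}$ gives $\|\psi_2^2\|_{L^9(\rho)}\le5(1/55+2^{-18})^{1/9}<3.24=(9/5)^2$. This proves \eqref{eq:form}. Taking $q=\psi_n$ gives $\int\psi_n^4\,d\rho\le(9/4)^n$.

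Now let $\sigma=\log(9/5)$ and $V=V_{w,\sigma}$. By \eqref{eq:form}, $\int v^2V\,d\rho\le\sum_j(5/4)^jv_j^2$ for every polynomial $v=\sum_jv_j\psi_j$. Let $q$ be normalized, let $t>0$, and choose $v_j=q_j/((5/4)^j+t)$. Then
\[
\int\frac{q^2}{V+t}\,d\rho\ge2\int qv\,d\rho-\int v^2(V+t)\,d\rho\ge\sum_j\frac{q_j^2}{(5/4)^j+t}.
\]
We integrate over $t$, using $\log x=\int_0^\infty\big(\frac1{1+t}-\frac1{x+t}\big)dt$. Fubini's theorem applies because $V$ is a nonzero polynomial, so that $\log V$ is integrable. The result is $\int q^2\log V\,d\rho\le\log(5/4)\,\cD(q)$. Thus $(\log(5/4),\log(9/5))$ is admissible, and $\kappa\le9/4$.
\end{proof}

\end{document}
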